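# The Limits of Physician Liability with an Equal-Accuracy Safe Harbor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luan, Singh, and Dai (2026) show that two responses to unequal clinical AI can backfire: flat physician liability and an equal-accuracy mandate. We determine how much further any liability rule that exempts equal-accuracy designs can raise accuracy for disadvantaged patients. We use their model, with uniform priors, a fixed per-use fee, quadratic cost coefficients $\kappa_x<\kappa_y$, and a disadvantaged group of relative size $\beta\le1$. The mandate raises that group's accuracy by a share $\omega=\kappa_x/(\kappa_x+\kappa_y)$ of the unregulated gap. The best rule for a known firm achieves exactly $\sqrt\omega$, which is below 71%. When the firm's scale is known only within a factor $F$, we derive the best guarantee exactly and construct a rule that attains it. As $F$ grows, which requires a small net cost of AI use, this guarantee converges to the mandate's share if and only if $\kappa_y\le(1+2\beta)\kappa_x$. It is of order $1/F$ for rules that never lower the advantaged group's accuracy, and of order $1/F^2$ for rules that also never reduce AI use.

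## 1. Introduction

A regulator who wants better clinical artificial intelligence (AI) for a disadvantaged group often has to act through physicians. Liability makes a physician less willing to use a tool, and the lost sales may persuade the developer to improve it. If liability is triggered by disparity, however, the developer has another way out: it can make the tool equally accurate for everyone, partly by making it worse for the advantaged group.

Luan, Singh, and Dai (2026), hereafter LSD, model this interaction. They find that flat liability can reduce AI use for disadvantaged patients. They also find that an equal-accuracy mandate *levels down*, that is, lowers accuracy for advantaged patients. These findings concern two particular policies. Liability could instead be graduated by the size of the gap, waived above an accuracy threshold, or randomized. We ask how much such refinements can achieve.

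We allow liability to depend arbitrarily on the two accuracies and keep one feature of LSD's model: equal accuracy is a safe harbor. We evaluate a rule by the increase in the disadvantaged group's accuracy, as a share of the unregulated gap. Within LSD's baseline model, with an interior unregulated design, we obtain three results.

First, a regulator who knows the firm can improve substantially on both policies, up to a sharp limit. Flat liability achieves less than $1-\sqrt{1-\omega}$ while the firm keeps a disparate design, and the mandate achieves $\omega$. The best rule achieves $\sqrt\omega$, and it neither levels down nor reduces use.

Second, this advantage depends on knowing the firm's scale, meaning its revenue opportunity relative to its development costs. We find the exact guarantee when scale is known within a factor $F$. For every cost ratio covered by LSD's equilibrium characterization, the guarantee falls toward the mandate's share as $F$ grows, even though the regulator knows every other parameter.

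Third, the side effects that LSD identify are then costly to avoid. Forbidding leveling down reduces the guarantee to order $1/F$. Also forbidding any reduction in AI use reduces it to order $1/F^2$. We give both values exactly.

Two extensions treat unknown relative costs, when the possible firms include some that would choose equal accuracy voluntarily. One gives an identity between leveling up and leveling down under general demand. The other bounds the disadvantaged group's expected welfare.

## 2. Literature

The closest work is LSD, whose model we adopt. They characterize equilibrium under flat liability, compare it with the mandate, and optimize the flat level numerically. They do not optimize over liability schedules or give the firm private information.

Our work also relates to research on fairness constraints and investment. Fu et al. (2022) show that parity requirements can harm the protected group by weakening a firm's incentive to learn. Elzayn and Fish (2020) compare two constraints on a monopolist, one requiring similar group error rates and one requiring low error rates. Mittelstadt et al. (2023) criticize leveling down and advocate minimum performance levels. Our rule for a known firm uses such a floor. Our contribution is a set of matching bounds over all rules with the safe harbor.

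Our methods come from mechanism design. Because liability can only reduce the firm's revenue, the problem resembles delegation with money burning (Amador and Bagwell 2013). It has two decisions and one private parameter, as in Koessler and Martimort (2012), and the safe harbor acts as a type-dependent outside option (Jullien 2000). We use the envelope and convexity arguments of Rochet (1987) and Milgrom and Segal (2002). Kleiner (2026) characterizes delegation mechanisms by convex payoff functions that lie below the unrestricted payoff; in our setting, the safe harbor also bounds the payoff from below. Guo and Shmaya (2019) take a worst-case approach to monopoly regulation. Our welfare extension uses the Tomić–Weyl majorization argument (Marshall et al. 2011); Kleiner et al. (2021) apply majorization to delegation.

## 3. Model

There is a unit mass of advantaged patients (type $x$) and a mass $\beta\in(0,1]$ of disadvantaged patients (type $y$). One of two treatments is appropriate for each patient and yields benefit $b>0$. The physician's prior that the first is appropriate is $\alpha\sim U[0,1]$.

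The physician may consult an AI signal, which is correct with probability $\rho_t$ for type $t$. Consultation costs the patient $c$ and pays the physician $r\ge0$. If she follows an incorrect signal, she incurs liability $\ell_t$. She maximizes the patient's net benefit plus $\theta>0$ times her own net payment. As in LSD, $c>\theta r$.

We measure accuracy by $a_t=2\rho_t-1\in[0,1)$. The firm chooses a design $a=(a_x,a_y)$ at cost $(\kappa_xa_x^2+\kappa_ya_y^2)/4$, where $0<\kappa_x<\kappa_y$, and earns $f$ per use. Define

$$
\delta=\frac{2(c-\theta r)}b,\quad z=\frac{2f}{\kappa_x},\quad m=\frac{\kappa_y}{\kappa_x},\quad \omega=\frac1{1+m},\quad g=1-\frac\beta m,\quad G=\frac m\beta-1 .
$$

Note that $mg=\beta G$.

We call $z$ the firm's *scale*. A higher fee, a larger market, and a proportional fall in both cost coefficients all act by raising $z$. The regulator knows $b,c,r,\theta,\beta,m$, but knows only that $z\in[\underline z,\bar z]$. Let $F=\bar z/\underline z$. Through Section 5, we assume

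$$
2m\delta/\beta<\underline z\le\bar z<1. \tag{1}
$$

These are LSD's conditions for an unregulated firm to serve both groups with interior accuracy. They require $F<\beta/(2m\delta)$. Our guarantees do not depend on $\delta$, so statements about $F\to\infty$ are understood with $\delta$ small enough for (1) to hold.

A **rule** assigns liabilities $\ell_x(a),\ell_y(a)\ge0$ to every design, with both equal to zero when $a_x=a_y$. We require neither continuity nor monotonicity. LSD's *flat rule* sets $\ell_x=0$ and $\ell_y=\ell\,\mathbf 1\{a_x>a_y\}$.

The regulator announces a rule, the firm chooses a design, and the physician decides on use. We consider rules under which the firm has an optimal design at each scale, chosen measurably. Our upper bounds hold however the firm breaks ties. Our constructions break ties in the regulator's favor.

We also allow a *lottery* over rules, drawn and announced before the firm moves. For a lottery, all requirements are imposed in expectation at each $z$.

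## 4. Analysis

We first reduce a rule to its effect on use and then study the firm's response.

### 4.1. Downstream AI Use

Because $c>\theta r$ and $\rho_t\ge1/2$, consultation is worthwhile only if the physician follows both signal realizations. Doing so yields $\rho_tb-c+\theta r-(1-\rho_t)\theta\ell_t$. Acting without AI yields $b/2+b|\alpha-1/2|$. She therefore consults AI when $|\alpha-1/2|<d_t/2$, where

$$
d_t=\big(a_t-\delta-(1-a_t)\theta\ell_t/b\big)^+ \tag{2}
$$

is the share of type-$t$ cases in which AI is used (LSD, Lemmas 1 and 2).

At an unequal design, a rule can thus produce any $d_t\in[0,(a_t-\delta)^+]$. At an equal-accuracy design, it must leave $d_t=(a_t-\delta)^+$. We call liability *prohibitive* if it makes use zero. The *mandate* imposes prohibitive liability for both types at every unequal design.

### 4.2. Upstream Design and the Firm's Loss

Let $D=d_x+\beta d_y$ denote total use. After multiplication by $2/\kappa_x$, profit is

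$$
zD-\tfrac12(a_x^2+ma_y^2).
$$

Without liability, the firm chooses $a^0=(z,\beta z/m)$, so the accuracy gap is $gz$. Its total use is $D^0(z)=z(1+\beta^2/m)-(1+\beta)\delta$. Its profit $\Pi^0(z)$ has derivative $D^0(z)$.

We describe any other outcome by three numbers $(u,v,p)$:

$$
a_x=z(1-u),\qquad a_y=z(\beta/m+v),\qquad D=a_x+\beta a_y-(1+\beta)\delta-zp .
$$

Here $u$ measures leveling down and $v$ measures leveling up. When both accuracies exceed $\delta$, $zp$ is the use lost to liability. We say the outcome **closes a share $v/g$ of the gap**. This measure gives no credit for lowering $a_x$.

Let $L$ be the firm's loss of profit relative to $\Pi^0$. Completing squares gives

$$
L=z^2\big(p+\tfrac12u^2+\tfrac m2v^2\big),\qquad D^0-D=z(p+u-\beta v). \tag{3}
$$

Under the mandate, both accuracies equal $a^E=z(1+\beta)/(1+m)$, and the profit $\Pi^E$ is positive by (1). This outcome has

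$$
u=w:=mg\omega=\frac{m-\beta}{1+m},\qquad v=g\omega,\qquad p=0,\qquad \frac L{z^2}=J^E:=\frac{mg^2\omega}2 .
$$

The mandate therefore closes the share $\omega$ at every scale.

The next lemma restricts what any rule can do. (Proofs appear in the Appendix.)

**Lemma 1.** *Under any rule, the normalized loss $J(z)=L(z)/z^2$ is Lipschitz and satisfies*

$$
\tfrac12u^2+\tfrac m2(v^+)^2\le J\le J^E\quad\text{for every }z, \tag{4}
$$

$$
L'=D^0-D,\qquad zJ'\le-J+u-\tfrac12u^2-\beta v-\tfrac m2v^2\quad\text{for almost every }z. \tag{5}
$$

*The same holds for a lottery, with $L,J,D,u,v$ replaced by their expectations.*

Intuitively, closing a fixed share of the gap costs the firm an amount of order $z^2$. By (5), the firm's loss can grow with scale only where total use is below its unregulated level. Better type-$y$ accuracy raises use, so that increase must be more than offset, either by leveling down or by discouraging physicians.

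For the converse, we sometimes refer to the condition

$$
[\beta(\beta+2)-m]\,\underline z\ge2\beta\delta(1+m). \tag{6}
$$

It says that the firm weakly prefers equal accuracy to serving type-$x$ patients alone. LSD assume its strict version in their equilibrium characterization (their Proposition 1).

**Lemma 2.** *Let $u,v,p\ge0$ be continuous on $[\underline z,\bar z]$ with $up=0$, and define $a$, $D$, and $L$ as above. Suppose that*

1. *$L\le z^2J^E$;*
2. *$L$ is continuously differentiable with $L'=z(p+u-\beta v)$;*
3. *$a_y$ and $D$ are strictly increasing in $z$.*

*Then some rule induces this outcome at every $z$. Under (6), the rule can be chosen with $\ell_x\equiv0$.*

## 5. Managerial and Policy Insights

We now derive the best achievable share, first for a known firm and then under uncertainty about scale.

### 5.1. Known Scale

**Proposition 1.** *Suppose $F=1$.*

*(a) No rule or lottery closes more than $\sqrt\omega<1/\sqrt2$ of the gap.*

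*(b) This share is attained by the rule that exempts a design if $a_x=a_y$ or $a_y\ge z(\beta/m+g\sqrt\omega)$, and is prohibitive otherwise. The rule leaves $a_x$ unchanged and reduces neither group's use.*

*(c) If the firm chooses $a_x>a_y$ under a flat rule, the share closed is less than $1-\sqrt{1-\omega}$.*

The safe harbor gives the regulator a budget, because the firm will accept no loss greater than the cost of switching to equal accuracy. The mandate spends part of this budget on leveling down, and flat liability spends part of it on lost use. The rule in part (b) spends all of it on type-$y$ accuracy.

### 5.2. Unknown Scale

A rule *guarantees* $\phi$ if it closes at least that share at every $z\in[\underline z,\bar z]$. We consider the best guarantee in three nested classes of rules and lotteries:

- $\phi_1(F)$ is the best guarantee without further restrictions.
- $\phi_2(F)$ is the best guarantee when $a_x$ may never fall below its unregulated level.
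- $\phi_3(F)$ is the best guarantee when, in addition, neither group's use may fall below its unregulated level.

For $0\le\phi\le\sqrt\omega$, define

$$
h(\phi)=\beta g\phi+mg^2\phi^2,\qquad U(\phi)=g\sqrt{m(\omega-\phi^2)} .
$$

Also define

$$
Q(\sigma,\phi)=2\phi(1+G\phi)\,\sigma(F-\sigma)+G\phi^2\sigma^2,
\qquad
\phi_\infty=\begin{cases}\omega,&m\le1+2\beta,\\[4pt]\dfrac{\sqrt{\beta^2+m}-\beta}{2(m-\beta)},&m>1+2\beta.\end{cases}
$$

The following proposition is our main result.

**Proposition 2.** *Under (1), the following hold for every $F\ge1$.*

*(a) $\phi_1(F)$ is the unique solution in $(\phi_\infty,\sqrt\omega\,]$ of*

$$
\int_0^{U(\phi)}\frac{\xi\,d\xi}{\xi^2-\xi+h(\phi)}=\ln F. \tag{7}
$$

*It decreases strictly from $\sqrt\omega$ to $\phi_\infty$ as $F$ goes from $1$ to $\infty$. The limit equals the mandate's share if and only if $\kappa_y\le(1+2\beta)\kappa_x$.*

*(b) $\phi_2(F)$ is the positive solution of*

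$$
(2F-1)G\phi^2+2(F-1)\phi=G\omega .
$$

*In particular, $\phi_2(F)\sim G\omega/(2F)$ as $F\to\infty$.*

*(c) $\phi_3(F)$ is the positive solution of $\max_{1\le\sigma\le F}Q(\sigma,\phi)=G\omega$. In particular, $\phi_3(F)\sim2G\omega/F^2$ as $F\to\infty$.*

*Each value is attained by a deterministic rule. Under (6), that rule needs liability only in type-$y$ cases.*

The optimal rule in part (a) is a list of approved designs, and no liability is incurred in equilibrium. Smaller firms level down, while the largest firm does not. The lower type-$x$ accuracy of the smaller firms' designs keeps larger firms from choosing them.

In part (b), lost use performs this task. Along the optimal menu, use falls by $\beta G\phi_2(\bar a-a_y)$ because of liability, where $\bar a$ is the largest firm's type-$y$ accuracy. Under the flat rule, it falls by $\beta(\theta\ell/b)(1-a_y)$. The optimal menu thus resembles flat liability with a deductible: it charges only for errors beyond a benchmark rate.

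In part (c), liability may remove only the additional use that better accuracy creates. This leaves still less room to separate firms.

Table 1 evaluates the guarantees at the parameters of an example in LSD: $b=1.8$, $\theta=1$, $r=0.1$, $c=0.11$, $\kappa_x=2$, $\kappa_y=3$, and $\beta=0.6$. Condition (1) holds for fees in $(1/18,1)$, and (6) holds when the lowest fee is at least $5/9$.

**Table 1. Best Guaranteed Share of the Gap (Rounded)**

| | $F=1$ | $F=1.5$ | $F=2$ | $F=4$ |
|---|---|---|---|---|
| Any rule | 0.63 | 0.47 | 0.44 | 0.42 |
| No leveling down | 0.63 | 0.31 | 0.21 | 0.09 |
| No leveling down or reduced use | 0.63 | 0.31 | 0.20 | 0.07 |
| Equal-accuracy mandate | 0.40 | 0.40 | 0.40 | 0.40 |

In this example, uncertainty of a factor of 1.5 removes more than two-thirds of the best rule's advantage over the mandate. At that level of uncertainty, every rule that avoids leveling down already guarantees less than the mandate does.

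### 5.3. Near-Optimality of the Mandate

LSD's equilibrium characterization assumes $m<\beta(\beta+2)$, which implies $m<1+2\beta$. The next result gives a rate of convergence for these cost ratios. It also shows that the mandate's strength is not confined to the worst case.

**Proposition 3.** *Suppose $m\le1+2\beta$ and $F>1$, and let $\eta=(1-2w)/w\ge0$.*

*(a) If $\ln z$ is uniformly distributed, the expected share closed by any rule or lottery is at most*

$$
\omega+\frac1{4(1+\beta)\ln F}.
$$

*(b) If $m<1+2\beta$, then*

$$
\phi_1(F)\le\omega+\frac{1-2w}{2(1+\beta)(F^\eta-1)} .
$$

The mandate requires no information about the firm. For these cost ratios and a wide range of scales, it nevertheless raises type-$y$ accuracy almost as much as the best rule tailored to all the other parameters.

## 6. Extensions

We now let the two cost coefficients vary separately, so that their ratio is unknown. We drop (1) and the restriction $\kappa_x<\kappa_y$, and we consider deterministic rules.

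### 6.1. General Demand and Costs

Let profit be $R(a)-\kappa_xC_x(a_x)-\kappa_yC_y(a_y)$, where each $C_t$ is bounded and strictly increasing. Without liability, revenue is an arbitrary function $R^0$. A rule is any $R\le R^0$ with equality at equal-accuracy designs. This formulation accommodates nonuniform and type-specific priors. We assume that optimal designs exist without liability, under the rule, and under the mandate.

Call a cost pair *balanced* if an equal-accuracy design is optimal without liability. Fix $\kappa=(\kappa_x,\kappa_y)$. Suppose $(\kappa_x,\kappa_y')$ and $(\kappa_x',\kappa_y)$ are balanced, where $\kappa_y'<\kappa_y$ and $\kappa_x'>\kappa_x$. Writing $a(\cdot)$ and $a^0(\cdot)$ for the regulated and unregulated designs, define

$$
\mathrm{Up}=\int_{\kappa_y'}^{\kappa_y}\big[C_y(a_y(\kappa_x,s))-C_y(a_y^0(\kappa_x,s))\big]\,ds,
$$

$$
\mathrm{Down}=\int_{\kappa_x}^{\kappa_x'}\big[C_x(a_x^0(s,\kappa_y))-C_x(a_x(s,\kappa_y))\big]\,ds .
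$$

**Proposition 4.** *Under every rule, $\mathrm{Up}$ and $\mathrm{Down}$ both equal the profit lost by the firm with costs $\kappa$. Consequently:*

*(a) The mandate maximizes $\mathrm{Up}$ among all rules.*

*(b) If a rule never lowers $a_x$ on the segment from $\kappa$ to $(\kappa_x',\kappa_y)$, then the design it induces at $\kappa$ is also optimal without liability.*

Additional investment in disadvantaged patients along one segment of firms is thus matched exactly by reduced investment in advantaged patients along the other. The shape of the liability schedule cannot change this rate of exchange.

In the baseline, pairs with $\kappa_y=\beta\kappa_x$ are balanced. When $\beta=1$, they form the boundary of LSD's parameter region. When $\beta<1$, they lie outside it, so this section requires a wider range of costs than Section 5 does.

### 6.2. Patient Welfare

Return to the baseline functional forms, and let $\gamma=2c/b$. Using AI at prior $\alpha$ changes a patient's expected utility by $b(a_t-\gamma)/2-b|\alpha-1/2|$. Integrating over the use interval gives type-$y$ welfare relative to care without AI:

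$$
W_y=\frac{\beta b}4\big[2d_y(a_y-\gamma)-d_y^2\big]. \tag{8}
$$

**Proposition 5.** *Fix $f$ and $\kappa_x$ with $2\delta<z<1$. Suppose $\kappa_y$ has a nonincreasing density on an interval $[\beta\kappa_x,\bar\kappa]$. Then no rule raises expected type-$y$ welfare above its level under the mandate by more than $\beta(\theta r)^2/b$.*

The term $\beta(\theta r)^2/b$ is the welfare lost to reimbursement-driven overuse, which is the source of the mandate's harm to disadvantaged patients in LSD. Under these assumptions, it bounds everything that a different rule could gain for this group. When $r=0$, the mandate is exactly optimal for them.

## 7. Concluding Remarks

In LSD's model, more elaborate liability can raise the disadvantaged group's accuracy well beyond the mandate's level, with no leveling down and no reduction in use. Doing so requires precise knowledge of the firm. A rule that must close a fixed share of the gap over a sufficiently wide range of scales has to level down.

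These limits rest on two features of the instrument: it can only discourage use, and it exempts equal accuracy. They do not apply to development subsidies, to liability for failing to use AI, or to accuracy floors that also bind equal-accuracy designs. Our exact formulas also rely on uniform priors and quadratic costs. Finding the rule that maximizes the combined welfare of both groups remains open.

## Appendix

**Proof of Lemma 1.** The design $(a^E,a^E)$ is exempt under every rule, so $J\le J^E$.

For the lower bound in (4), split profit into $\pi_x=zd_x-a_x^2/2$ and $\pi_y=\beta zd_y-ma_y^2/2$. Each is at most its unregulated maximum $\pi_t^0$.

Consider the exempt design with both accuracies equal to $\beta z/m$. It earns $\pi_y^0$ from type $y$. It earns a positive amount from type $x$, because $2\delta<\beta z/m<z$. An optimal design therefore has $\pi_x>0$, and hence $a_x>\delta$. It follows that $d_x\le a_x-\delta$ and $\pi_x^0-\pi_x\ge z^2u^2/2$.

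If $v\ge0$, then $a_y>\delta$, and in the same way $\pi_y^0-\pi_y\ge z^2mv^2/2$. If $v<0$, we use $\pi_y^0-\pi_y\ge0$. Adding the two losses proves (4).

The optimal profit $\Pi(z)$ is a maximum of affine functions with slopes in $[0,1+\beta]$. It is therefore convex and Lipschitz. Because any firm can copy the design chosen at $z$,

$$
\Pi(z')\ge\Pi(z)+(z'-z)D(z). \tag{A1}
$$

Hence $\Pi'=D$ and $L'=D^0-D$ almost everywhere. Eliminating $p$ from (3) gives

$$
\frac{D^0-D}z=J+u-\tfrac12u^2-\beta v-\tfrac m2v^2. \tag{A2}
$$

Because $L'/z=zJ'+2J$, (5) holds with equality.

For a lottery, take expectations in (4), (A1), and (A2). The left side of (4) is convex in $(u,v)$, and the right side of (A2) is concave. Jensen's inequality gives the result. *Q.E.D.*

**Proof of Lemma 2.** Condition 1 implies $u\le g\sqrt{1-\omega}<g$ and $v\le g\sqrt\omega<g$. Both accuracies therefore lie in $[\beta z/m,z]\subset(\delta,1)$. The proposed profit $\hat\Pi=\Pi^0-L$ is at least $\Pi^E>0$, so $D>0$.

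If $p(z)=0$, assign no liability to $a(z)$. If $p(z)>0$, then $u(z)=0$, so $a_y<a_x$ and liability is permitted. Use (2) to reduce total use by $zp$, reducing type-$y$ use first. This is feasible because $D>0$. The assignments are consistent because distinct scales have distinct values of $a_y$. Make liability prohibitive at all other unequal designs.

Condition 2 and (3) give $\hat\Pi'=D$, so $\hat\Pi$ is strictly convex. A firm of scale $z$ that chooses $a(z')$ with $z'\ne z$ earns

$$
\hat\Pi(z')+(z-z')D(z')<\hat\Pi(z).
$$

An equal-accuracy design earns at most $\Pi^E\le\hat\Pi$, and a prohibited design earns at most zero. Thus $a(z)$ is optimal. It is uniquely optimal if condition 1 is strict.

Finally,

$$
\Pi^E-\pi_x^0=\frac{z^2[\beta(\beta+2)-m]}{2(1+m)}-\beta\delta z,
$$

which is nonnegative under (6). It then suffices to prohibit type-$y$ use at the other unequal designs. At a proposed design, the reduction $zp$ cannot exhaust type-$y$ use, since profit would then be below $\pi_x^0\le\Pi^E$. Hence we may set $\ell_x\equiv0$. *Q.E.D.*

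**Proof of Proposition 1.** (a) By (4), $m(v^+)^2\le mg^2\omega$. Also, $\omega<1/2$ because $m>1$.

(b) Among designs that meet the floor, profit is maximized by setting $a_x=z$ and $a_y$ at the floor. By (3), this design loses exactly $z^2J^E$. It therefore earns $\Pi^E$ and is optimal. It carries no liability and lowers neither accuracy, so neither group's use falls.

(c) Let $\lambda=\theta\ell/b$, and suppose the share closed is $\phi>0$. Then $d_y>0$, since otherwise setting $a_y=0$ would be better. The first-order condition $ma_y=\beta z(1+\lambda)$ gives $\beta\lambda=mg\phi$. Because $1-a_y>z-a_y=zg(1-\phi)$,

$$
z^2J^E\ge\pi_y^0-\pi_y=\tfrac12z^2mg^2\phi^2+z\beta\lambda(1-a_y)>\tfrac12z^2mg^2(2\phi-\phi^2).
$$

Thus $(1-\phi)^2>1-\omega$. Part (a) gives $\phi<1$, and the claim follows. *Q.E.D.*

**Proof of Proposition 2.** When $F=1$, all three equations give $\sqrt\omega$, and Proposition 1 applies. Assume $F>1$.

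*Step 1: Equation (7).* Let

$$
M(\phi)=\max_{0\le\xi\le U(\phi)}\xi(1-\xi).
$$

The function $h-M$ is continuous and strictly increasing. It is negative at $0$ and positive at $\sqrt\omega$, so it has a unique zero $\hat\phi$. We show that $\hat\phi=\phi_\infty$.

Substitution gives $U(\omega)=w$ and $h(\omega)=w(1-w)$. Moreover, $w\le1/2$ if and only if $m\le1+2\beta$. In that case $h(\omega)=M(\omega)$, so $\hat\phi=\omega$.

If $w>1/2$, then $h(\omega)<1/4=M(\omega)$, so $\hat\phi>\omega$. The equation $h=U(1-U)$ simplifies to $U(\phi)=\beta g\phi+mg^2\omega$. Its two sides are strictly monotone in opposite directions, so $\omega$ is its only solution. Hence $U(\hat\phi)>1/2$ and $h(\hat\phi)=1/4$. Solving this quadratic gives $\hat\phi=\phi_\infty$.

Let $T(\phi)$ be the integral in (7). For $\phi\in(\phi_\infty,\sqrt\omega\,]$, its denominator is positive on the range of integration. Thus $T$ is continuous and strictly decreasing there, with $T(\sqrt\omega)=0$.

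At $\phi_\infty$, the denominator is nonnegative on $[0,U]$ and vanishes at $\min\{U,1/2\}>0$, so the integral diverges. By monotone convergence, $T(\phi)\to\infty$ as $\phi\downarrow\phi_\infty$. Equation (7) therefore has a unique solution, with the stated monotonicity and limit.

*Step 2: Upper bound in (a).* Suppose a rule or lottery guarantees $\phi>0$. By (4), $\phi\le\sqrt\omega$. Write $h=h(\phi)$, $U=U(\phi)$, and $q=2J-mg^2\phi^2$. Since $v\ge g\phi$, Lemma 1 gives

$$
u^2\le q\le U^2<1,\qquad zq'\le-q+2u-u^2-2h\quad\text{a.e.} \tag{A3}
$$

The function $2u-u^2$ increases for $u\le1$, so

$$
zq'\le-2(q-\sqrt q+h)\quad\text{a.e.}
$$

If $\phi\le\phi_\infty$, there is nothing to prove. Otherwise, define

$$
H(q)=\int_0^q\frac{ds}{2(s-\sqrt s+h)},\qquad 0\le q\le U^2 .
$$

This function has a continuous positive derivative, and $H(U^2)=T(\phi)$. The Lipschitz function $H(q(z))$ has derivative at most $-1/z$ almost everywhere. Integrating,

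$$
\ln F\le H(q(\underline z))-H(q(\bar z))\le T(\phi).
$$

Hence $\phi$ is at most the solution of (7).

*Step 3: Attainment in (a).* Let $\phi$ solve (7), and set

$$
q(z)=H^{-1}\big(\ln(\bar z/z)\big),\qquad u=\sqrt q,\qquad v=g\phi,\qquad p=0 .
$$

Then $q$ is continuously differentiable and decreasing, $q\le U^2$, and $zq'=-2(q-u+h)$. It follows that $L=z^2(q+mv^2)/2\le z^2J^E$ and

$$
L'=z(q+mv^2)-z(q-u+h)=z(u-\beta v).
$$

Both accuracies are strictly increasing in $z$, and so is $D$. Lemma 2 applies.

*Step 4: Upper bounds in (b) and (c).* Suppose a rule or lottery guarantees $\phi>0$ with $u\le0$ everywhere. Then (A3) gives $zq'\le-q-2h$, so $z(q+2h)$ is nonincreasing. Because $q(\bar z)\ge0$, we have $q(z)\ge2h(\bar z/z-1)$. Equivalently,

$$
L(z)\ge B(z):=hz(\bar z-z)+\tfrac12mg^2\phi^2z^2 .
$$

Using $mg=\beta G$,

$$
B(\sigma\underline z)=\tfrac12\beta g\,\underline z^2Q(\sigma,\phi),\qquad \underline z^2J^E=\tfrac12\beta g\,\underline z^2G\omega. \tag{A4}
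$$

Since $B(\underline z)\le L(\underline z)\le\underline z^2J^E$, we obtain $Q(1,\phi)\le G\omega$. The expression $Q(1,\phi)$ is the left side of the equation in (b).

If neither group's use falls, then $L'=D^0-D\le0$. Hence $B(z)\le L(z)\le L(\underline z)\le\underline z^2J^E$ for every $z$. By (A4), $\max_\sigma Q(\sigma,\phi)\le G\omega$.

Both $Q(1,\phi)$ and $\max_\sigma Q(\sigma,\phi)$ are continuous, strictly increasing, and unbounded in $\phi\ge0$, and both vanish at zero. The equations in (b) and (c) therefore have unique positive solutions, and these bound the guarantees.

*Step 5: Attainment in (b).* Let $Q(1,\phi)=G\omega$, and set

$$
u=0,\qquad v=g\phi,\qquad p=h(\bar z/z-1). \tag{A5}
$$

Then $L=B$. Because $h=\beta v+mv^2$, differentiation gives $B'=z(p-\beta v)$.

The ratio $B/z^2$ is decreasing and equals $J^E$ at $\underline z$, so $L\le z^2J^E$. The quadratic $B$ is strictly concave, so $D=D^0-B'$ is strictly increasing. So is $a_y$, and Lemma 2 applies.

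*Step 6: Attainment in (c).* Let $\max_\sigma Q(\sigma,\phi)=G\omega$, and let $z_1$ maximize $B$ on $[\underline z,\bar z]$. By (A4), $B(z_1)=\underline z^2J^E$. Since $B'(\bar z)=-\bar z\beta g\phi<0$, we have $z_1<\bar z$.

On $[z_1,\bar z]$, use (A5). On this interval $B'\le0$, so $p\le\beta v$.

If $z_1>\underline z$, then $B'(z_1)=0$, so $p(z_1)=\beta g\phi$. On $[\underline z,z_1]$, set $u=0$ and $p=\beta v$, where $v>0$ solves

$$
z^2\big(\beta v+\tfrac m2v^2\big)=B(z_1).
$$

This $v$ is decreasing in $z$ and equals $g\phi$ at $z_1$. The two pieces thus join continuously, and $v\ge g\phi$ throughout. On the lower piece, $L'=0=z(p-\beta v)$. Also, $a_y^2=(\beta z/m)^2+2B(z_1)/m$ is strictly increasing there.

The combined $L$ is continuously differentiable and concave, so $D=D^0-L'$ is strictly increasing. Furthermore, $L\le B(z_1)\le z^2J^E$. Lemma 2 applies. Because $p\le\beta v$, the whole reduction can be taken from type-$y$ use, leaving

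$$
d_y=a_y-\delta-zp/\beta\ge\beta z/m-\delta .
$$

Type-$x$ accuracy and use are unchanged.

*Step 7: Rates.* The equation in (b) gives $\phi_2\le G\omega/(2(F-1))$. Its quadratic term therefore vanishes as $F\to\infty$, and $2F\phi_2\to G\omega$.

For $F\ge2$, the unconstrained maximizer $\sigma=F(1+G\phi)/(2+G\phi)$ of $Q$ lies in $[1,F]$. The equation in (c) becomes

$$
F^2\,\frac{\phi(1+G\phi)^2}{2+G\phi}=G\omega .
$$

Thus $\phi_3\to0$ and $F^2\phi_3\to2G\omega$. *Q.E.D.*

*Remark.* If Steps 3, 5, and 6 are applied to a slightly smaller $\phi$, condition 1 of Lemma 2 is strict and the firm's optimum is unique. For $F=1$, a slightly lower floor has the same effect. The three values therefore remain the suprema under any tie-breaking.

**Proof of Proposition 3.** Write $\Delta J=J-J^E$, $\Delta u=u-w$, and $\Delta v=v-g\omega$. Since $J^E=wg/2$, (4) gives $-wg/2\le\Delta J\le0$.

The left side of (4) is convex. Bounding it by its tangent plane at the mandate gives

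$$
\Delta J\ge w(\Delta u+\Delta v).
$$

The right side of the inequality in (5) is concave in $(J,u,v)$ and vanishes at the mandate. Therefore, almost everywhere,

$$
zJ'\le-\Delta J+(1-w)\Delta u-(\beta+w)\Delta v\le\eta\,\Delta J-(1+\beta)\Delta v .
$$

For $\tau\in[0,\eta]$, we have $\eta\,\Delta J\le\tau\,\Delta J$. Hence

$$
(1+\beta)z^{-\tau-1}\Delta v\le-(z^{-\tau}\Delta J)' .
$$

Integrating and using the bounds on $\Delta J$ gives

$$
\int_{\underline z}^{\bar z}z^{-\tau-1}\Big(\frac vg-\omega\Big)dz\le\frac{w\,\bar z^{-\tau}}{2(1+\beta)} .
$$

Part (a) follows from $\tau=0$ and $w\le1/2$. For part (b), take $\tau=\eta>0$, and use $\int_{\underline z}^{\bar z}z^{-\eta-1}dz=\bar z^{-\eta}(F^\eta-1)/\eta$ and $w\eta=1-2w$. *Q.E.D.*

**Proof of Proposition 4.** Let $V^0$, $V$, and $V^E$ be optimal profit without liability, under the rule, and under the mandate. Then $V^E\le V\le V^0$, with equality throughout at balanced pairs.

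Each of these functions is a maximum of affine functions of $\kappa$ with bounded slopes. Along either coordinate segment, it is therefore convex and Lipschitz. Its derivative in $\kappa_t$ is almost everywhere $-C_t$, evaluated at the chosen design.

Integrate the derivative of $V^0-V$ along each segment. The difference vanishes at the balanced endpoint, so

$$
\mathrm{Up}=V^0(\kappa)-V(\kappa)=\mathrm{Down}.
$$

The same identity holds for the mandate, and $V\ge V^E$ proves (a).

In (b), $\mathrm{Down}\le0$ forces $V(\kappa)=V^0(\kappa)$. Because $R\le R^0$, the chosen design also attains $V^0(\kappa)$ without liability. *Q.E.D.*

**Proof of Proposition 5.** Let $Y(s)$ and $Y^E(s)$ denote $a_y^2$ under the rule and under the mandate when $\kappa_y=s$. The function $Y$ is nonincreasing, because $-Y/4$ is a subgradient of the convex function $V(\kappa_x,\cdot)$.

The pair $(\kappa_x,\beta\kappa_x)$ is balanced. The envelope argument in the preceding proof therefore gives

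$$
\int_{\beta\kappa_x}^{k}(Y-Y^E)\,ds=4\big[V^E(\kappa_x,k)-V(\kappa_x,k)\big]\le0\quad\text{for every }k\in[\beta\kappa_x,\bar\kappa]. \tag{A6}
$$

Let $\psi(Y)=\big((\sqrt Y-\gamma)^+\big)^2$. Its derivative is $(1-\gamma/\sqrt Y)^+$, taken to be zero at $Y=0$. This derivative is nonnegative and nondecreasing, so $\psi$ is convex.

Let $\mu$ be the density of $\kappa_y$. The weight $\mu(s)\psi'(Y(s))$ is nonnegative, nonincreasing, and integrable. It is thus a mixture of indicators of initial intervals. Convexity and (A6) give

$$
\int\mu\,[\psi(Y)-\psi(Y^E)]\,ds\le\int\mu\,\psi'(Y)\,(Y-Y^E)\,ds\le0. \tag{A7}
$$

Maximizing (8) over $d_y\ge0$ shows that $W_y\le\beta b\,\psi(Y)/4$ under the rule.

Under the mandate, either $a_y=d_y=0$ or $d_y=a_y-\delta$. In the second case, the bracket in (8) equals $(a_y-\gamma)^2-(\gamma-\delta)^2$. Since $\gamma-\delta=2\theta r/b$, in both cases type-$y$ welfare under the mandate is at least

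$$
\frac{\beta b}4\,\psi(Y^E)-\frac{\beta(\theta r)^2}b .
$$

Taking expectations and applying (A7) completes the proof. *Q.E.D.*
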